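# Unit-Weight Interval Selection with Binary Predictions: The Price of 1-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic algorithms that select as many disjoint intervals as possible when intervals arrive in any order, acceptances are revocable, and each interval carries a bit predicting whether it is optimal. Without predictions, the best competitive ratio on instances with $k$ distinct lengths is $2k$. Karavasilis gave an algorithm with performance $OPT-\eta$, where $\eta$ is the prediction error, and stated that it is $(2k+1)$-robust. We show that its robustness is at least $6k-2$. Moreover, for $k\ge 10$, no deterministic $1$-consistent algorithm is even $(2k+4)$-robust.

We give a new algorithm with performance $OPT-\eta$ that is $(2k+5)$-robust, even when $k$ bounds only the number of intervals in a nested chain. For this parameter and $k\ge10$, we prove that $2k+5$ is exactly optimal among deterministic $1$-consistent algorithms. For $k\ge10$ distinct lengths we prove a lower bound of $2k+\frac92$. Finally, for every $k$, a deterministic algorithm with robustness below $2k+1$ has consistency at least $2k$, and so gains nothing from accurate predictions in the worst case.

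## 1 Introduction

In online *interval selection*, intervals on the real line arrive one at a time and we maintain a set of pairwise disjoint ones. We consider unit weights, any-order arrivals and *revocable acceptances*: a new interval may displace those it conflicts with, but a rejected or displaced interval never returns. Borodin and Karavasilis [2] showed that the optimal deterministic ratio is $2k$, where $k$ is the number of distinct lengths. Their bounds also hold when $k$ is the *depth* of the instance, the largest number of intervals in a chain of proper inclusions.

Karavasilis [8] attached to each interval a bit predicting membership in an optimal solution. As usual for algorithms with predictions [9, 10], one wants a good ratio when the bits are right (*consistency*) and when they are arbitrary (*robustness*). The algorithm `Revoke-Unit` of [8] is $1$-consistent, and Theorem 4.3 of [8] states that it is $(2k+1)$-robust. It is natural to ask whether the additive $1$ can be removed. We find that it has to be increased.

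**Our results.** All results concern deterministic algorithms.

- `Revoke-Unit` has robustness at least $6k-2$, so Theorem 4.3 and Corollary 4.4 of [8] do not hold (Theorem 3.1).
- A new algorithm, which does not know $k$, achieves $ALG\ge OPT-\eta$ and is $(2k+5)$-robust on instances of depth at most $k$ (Theorems 4.4 and 4.5).
- For $k\ge10$, every $1$-consistent algorithm has robustness at least $2k+5$ on instances of depth at most $k$. On instances with at most $k$ lengths it has robustness at least $2k+\frac92$, even if it knows the lengths (Theorem 5.6).
- For every $k\ge 1$, robustness below $2k+1$ forces consistency at least $2k$ (Theorem 5.2).

| Robustness | $k$ lengths | depth $k$ |
|---|---|---|
| No predictions [2] | $2k^*$ | $2k^*$ |
| `Revoke-Unit` | $\ge 6k-2$ | $\ge 6k-2$ |
| Best $1$-consistent algorithm, $k\ge10$ | between $2k+\frac92$ and $2k+5$ | $(2k+5)^*$ |

*Table 1: Deterministic bounds. An asterisk marks an optimal ratio.*

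**Related work.** Boyar et al. [3] study unit weights with irrevocable decisions and a prediction of the whole input. Two papers that follow [8] treat weights proportional to length. Han [7] determines the best consistency compatible with bounded robustness in the revocable model, for which Garay et al. [6] gave the classical algorithm. Antoniadis et al. [1] consider irrevocable decisions, and follow the predictions until the input proves them wrong. We know of no earlier lower bound above $2k$ for our setting.

We use several earlier ideas. Marking intervals, and charging missed optimal intervals to the error, come from [8]. The nested rounds of our adversary adapt the lower bound of [2]. Partitioning the line into windows with few disjoint intervals comes from the streaming algorithm of Cabello and Pérez-Lantero [4]; see also Emek et al. [5].

*Structure of the paper.* Section 2 fixes the model, and Section 3 gives the instance for `Revoke-Unit`. Section 4 presents our algorithm. Section 5 proves the lower bounds.

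## 2 Problem Setting, Definitions and Discussion

An interval $I$ occupies $[s(I),f(I))$, and an instance may contain several copies of an interval. The algorithm either rejects an arriving interval, or accepts it and discards the held intervals that it meets. We write $ALG$ for the size of the final solution and $OPT$ for the size of an optimal one. An algorithm is $c$-competitive if $OPT\le c\cdot ALG$ on every instance.

The **depth** of an instance is the largest $m$ for which it has intervals $I_1\supsetneq\dots\supsetneq I_m$. This is one more than the nesting depth of [2]. An instance with $k$ lengths has depth at most $k$.

**Predictions.** Each interval arrives with a bit $Prd(I)$, and we call it a *1-interval* if $Prd(I)=1$. The predictions are *accurate* if the 1-intervals form an optimal solution. An algorithm is $\gamma$-*consistent* if it is $\gamma$-competitive under accurate predictions. It is $\zeta$-*robust* if it is $\zeta$-competitive under all predictions.

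**Error.** Fix any optimal solution. An optimal interval predicted $0$ has $\eta(I)=1$. A non-optimal 1-interval that meets $m$ optimal intervals has $\eta(I)=m-1\ge0$. All other intervals have $\eta(I)=0$, and $\eta=\sum_I\eta(I)$.

The $2k$-competitive algorithm *BK2K* of [2] accepts an interval if it has no conflict or is properly contained in a held interval. Its successive replacements form nested chains, which we call *traces*.

## 3 The Robustness of Revoke-Unit

Two intervals conflict *partially* if they meet and neither contains the other. `Revoke-Unit` adds one rule to BK2K. If all conflicts of a 1-interval are partial and none of the conflicting intervals is marked, it accepts and marks the 1-interval. Marks are passed along traces.

**Theorem 3.1.** *For every $k\ge1$ there is an instance with $k$ lengths on which `Revoke-Unit` has $ALG=1$ and $OPT\ge6k-2$.*

*Proof.* Let $k\ge2$ and $D=10k$. Let $T(c)$ be the sequence of intervals $[c-j,c+j+1)$ for $j=k-2,\dots,0$. Present, in order,
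$$[k-D,\,k),\quad T(0),\quad [D-k+1,\,2D-k+1),\quad T(D),\quad O=[\tfrac12,\,D+\tfrac12),\quad T(5k).$$
Immediately after each of these intervals except $O$, present the two intervals of length $1$ centered at its endpoints. Only $O$ is predicted $1$, and $k$ lengths are used.

Each centered interval partially conflicts with the interval just accepted, so it is rejected. When $O$ arrives, the algorithm holds the unmarked intervals $[0,1)$ and $[D,D+1)$, and replaces both by $O$. It then descends through $T(5k)$ and ends with one interval. The $2k+2k+2(k-1)$ centered intervals have distinct integer centers, so they are disjoint.

For $k=1$, present $[0,4)$ and $[6,10)$, then $[-3,1)$, $[1,5)$, $[5,9)$, $[9,13)$, and finally the 1-interval $[3,7)$. $\square$

The instance uses two effects that the analysis in [8] does not cover. One prediction can merge two traces, and it can restart the descent from the largest length.

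## 4 A $(2k+5)$-Robust Algorithm

A 1-interval that contains two disjoint earlier intervals is certainly not optimal, and need not be followed. We design a subroutine, `Center`, that keeps disjoint earlier intervals on both sides of what it holds. A prediction that survives this test can then restart only a few steps of a descent.

**Conventions.** We break ties between equal endpoints by putting right endpoints first, and otherwise by arrival order. This preserves conflicts and does not increase the depth. Our algorithm only compares endpoints, so in this section we treat intervals as closed, with distinct endpoints. We also let the algorithm drop an interval without a conflict. Keeping that interval until it is displaced would only increase $ALG$.

### 4.1 The subroutine

`Center` ignores predictions. It maintains a finite set of points called *cuts*, each of which is a *pin* or a *wall*. The cuts divide the line into open *windows*, each of type *main*, *left* or *right*. Initially the whole line is one main window.

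`Center` *records* some of the intervals it receives. The recorded intervals contained in a window $W$ are its *members*. A window with members holds one of them, $H(W)$. A member $H$ is *central* if, for every point $x\in H$, the members entirely left of $x$ pairwise intersect, and so do the members entirely right of $x$.

> **Algorithm 1: `Center`.** On receiving $I$:
>
> 1. If $I$ contains a recorded interval, ignore it and stop. Otherwise record $I$. If $I$ contains a cut, stop.
> 2. Let $W$ be the window containing $I$, and $F$ its set of members other than $I$. If $F=\emptyset$, hold $I$ and stop. Otherwise let $H=H(W)$.
> 3. If $W$ is main, apply the first rule that fits.
>    - **(a)** If $I$ misses $H$, put a wall immediately next to $I$, on the side facing $H$. Both parts of $W$ are main. One holds $H$ and the other holds $I$.
>    - **(b)** If $F$ has an interval entirely left of $I$ and one entirely right of $I$, put pins at the smallest right endpoint $a$ and the largest left endpoint $b$ in $F$. The three parts of $W$ are, in order, a left, a main and a right window. The main window holds $I$, and $H$ is dropped.
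>    - **(c)** If $I\subset H$, or $H$ is no longer central, replace $H$ by $I$.
> 4. If $W$ is a right window, hold whichever of $H,I$ has the larger left endpoint. If $W$ now has two disjoint members, put a wall at the smallest right endpoint of a member. The left part stays a right window, and the right part becomes main.
> 5. If $W$ is a left window, apply the mirror image of step 4.

We call the open interval $(a,b)$ created by rule (b) a *core*. It remains a core when it is subdivided later. Its *witnesses* are the intervals of $F$ that end at $a$ and start at $b$.

Each core, with its two pins, is *owned* by one main window. In rule (b), the new main window owns the new core and everything that $W$ owned. In rule (a), the part holding $H$ inherits what $W$ owned. All other windows start out owning nothing. Thus the cores owned by a window are nested and contain it.

**Lemma 4.1.** *Once an interval has been recorded, the following hold.*

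1. *A window holds an interval if and only if it has members, and every main window has members. A held interval contains no other recorded interval.*
2. *A main window $W$ has no three disjoint members, and $H(W)$ is central. Some recorded interval $X\supseteq H(W)$, its* anchor, *meets every member of $W$ and lies in every core containing $W$.*
3. *The members of a right window pairwise intersect, and the held one has the largest left endpoint. The closure of the window contains a recorded interval. The right pin of a core is always the left end of a right window. The mirror statements hold for left windows.*
4. *Each part into which the walls divide the line consists of some left windows, one main window, and some right windows, in this order.*

*Proof.* We use induction. Item 4 is preserved by each kind of split. A newly recorded interval contains no other recorded interval, and it replaces any held interval that contains it. This gives the last claim of item 1. The first recorded interval is its own anchor.

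*Rule (a).* Say $I$ is right of $H$. The left part has a subset of the old members, and keeps $H$ and the anchor $X$. The old members of the right part lie right of $H$, so they pairwise intersect. Hence $I$ is central there, and there are no three disjoint members. If all members meet $I$, then $I$ is an anchor. Otherwise some member lies entirely right of $I$. The interval $X$ meets that member and contains $H$, so $X\supset I$ and $X$ is an anchor.

*Rule (b).* An interval of $F$ containing neither pin would lie strictly between the two witnesses, giving three disjoint intervals in $F$. So $I$ is the only member of the three new windows, and it is its own anchor. Each witness lies in the closure of the corresponding side window.

*Main window, when (a) and (b) do not apply.* Here $I$ meets $H$, and hence the anchor $X$. Among three disjoint members, $I$ cannot be the middle one, since (b) does not apply. It cannot be an outer one, since $H$ was central. So there are still no three disjoint members.

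If $I\subset H$, then $I$ is central and $X$ remains an anchor. Suppose instead that $I\not\subset H$ and $H$ is no longer central. Say $I$ and some $K\in F$ are disjoint, and both lie left of $x\in H$. If $K$ were right of $I$, it would lie inside $H$, contrary to item 1. So $K$ is left of $I$, and $I\subset X$ because $X$ meets $K$ and contains $x$.

It remains to see that $I$ is central. Members left of a point of $I$ are old members left of $x$, so they pairwise intersect. Two disjoint members right of a point of $I$ would form a disjoint triple with $K$.

*Step 4.* Suppose a wall is placed at $f(K)$. Every member contains the wall or lies right of it. So the left part has no members, and its closure contains $K$. The members right of the wall include the held interval. If $K=I$ they are all old, and if $K\neq I$ the only one is $I$. In both cases they pairwise intersect, so the held interval is central and is its own anchor. $\square$

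For an interval $N$, let $d(N)$ be the number of cores that contain it.

**Lemma 4.2.** *On an instance of depth at most $k$, a descending chain of input intervals that starts at $N$ has at most $k-d(N)$ intervals.*

*Proof.* Associate with each core the anchor of the window from which it was formed. This anchor meets both witnesses, so it contains the closure of the core. It also lies in every larger core. Any two cores are nested or disjoint, so the cores containing $N$ give a chain of $d(N)$ anchors that properly contain $N$. $\square$

For a window $W$, let $\Phi_N(W)$ be the number of pins owned by $W$ that lie outside $N$, plus the largest number of disjoint members of $W$ that miss $N$. The next lemma is the key property of `Center`.

**Lemma 4.3.** *Suppose that the recorded intervals inside $N$ pairwise intersect, and that $N$ properly contains no held interval. Then*
$$\sum_{W:\ H(W)\cap N\ne\emptyset}\Phi_N(W)\ \le\ 2d(N)+3 .$$

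*Proof.* The sum has at most two terms, since the middle one of three held intervals meeting $N$ would lie inside $N$.

Consider one such window $W$. Suppose it owns $t$ cores that contain $N$ and $r$ other cores. The interval $N$ meets each of the latter, so it contains at least one pin of each. Hence at most $2t+r$ owned pins lie outside $N$.

Suppose $r\ge1$, and let $C$ be the largest of these $r$ cores. Say $N$ contains its right pin $b$. Then $N$ covers everything from a point of $H(W)$ to $b$. In particular it contains the right witnesses of the other $r-1$ cores, which are disjoint and lie inside $C$. Therefore $r\le2$.

If $N$ contains an end of $W$, as it does when $r\geq1$, the members missing $N$ all lie on one side of a point of $H(W)$. They then pairwise intersect, so
$$\Phi_N(W)\le 2t+r+1. \tag{1}$$
If $N$ contains no end of $W$, then $r=0$ and $\Phi_N(W)\le2t+2$. This proves the lemma when the sum has one term.

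Now let $N$ meet $H_1=H(W_1)$ and $H_2=H(W_2)$, with $H_1$ on the left. Then $N$ starts in $H_1$ and ends in $H_2$, so (1) applies to both windows. Use subscripts for their parameters. Each core has one owner, so $t_1+t_2\le d(N)$, and we are done if $r_1+r_2\le1$.

If $r_1\ge1$, then $N$ contains the right pin $b$ of $C_1$, and $H_2$ lies right of $b$. If $r_2\ge1$, then $N$ contains the left pin $a$ of $C_2$, and $H_1$ lies left of $a$.

Suppose $r_1,r_2\ge1$. By symmetry, assume that $C_2$ was formed after $C_1$, from the main window $V$. At that time $V$ lay right of $b$, and so it lay beyond the right window $U$ that started at $b$. The closure of $U$ contained a recorded interval. This interval is disjoint from the left witness of $C_2$, which lies in $V$. Both lie in $[b,a]\subseteq N$, a contradiction.

By symmetry, the remaining case is $r_1=2$, $r_2=0$. Here $N$ contains a witness lying inside $C_1$. Let $U$ be the current right window starting at $b$. If $W_2\ne U$, then $N$ contains the closure of $U$, and hence a second recorded interval disjoint from that witness. So $W_2=U$. This window owns no pins, and each of its members starts in $(b,s(H_2)]\subseteq N$. Thus $\Phi_N(W_2)=0$, and the sum is at most $2t_1+3$. $\square$

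### 4.2 Following the predictions

Our algorithm maintains a set $M$ of disjoint *marked* intervals. Inside each $N\in M$ it runs a copy of BK2K whose first input is $N$. Its solution consists of the solutions of these copies, together with the intervals held by `Center` that miss all marked intervals.

> **Algorithm 2: `Revoke-Centered`.** On the arrival of $I$:
>
> 1. If $I$ meets some $N\in M$, give it to the copy of BK2K for $N$ if $I\subset N$, and reject it otherwise.
> 2. Otherwise, if $Prd(I)=1$ and $I$ contains no two disjoint earlier intervals, call $I$ a *trigger*. If $I$ contains an interval held by `Center`, mark that interval. If not, mark $I$.
> 3. Otherwise, give $I$ to `Center`.

The solution is always feasible, and no interval returns to it after leaving. Note that `Center` is not told about marks, and may go on holding an interval that the solution has lost.

**Theorem 4.4.** *`Revoke-Centered` achieves $ALG\ge OPT-\eta$. In particular, it is $1$-consistent.*

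*Proof.* Each trigger contains the interval marked for it, and each marked interval contains an interval of the solution. So $ALG$ is at least the number of triggers.

An optimal 1-interval contains no two disjoint intervals. Hence it either is a trigger or meets a marked interval, and in both cases it meets a trigger. A trigger $I$ meets exactly $1+\eta(I)$ optimal intervals. Each optimal interval predicted $0$ contributes $1$ to $\eta$. Summing gives $OPT\le ALG+\eta$. $\square$

**Theorem 4.5.** *On every nonempty instance of depth at most $k$, `Revoke-Centered` satisfies $OPT\le(2k+5)\,ALG-1$.*

*Proof.* Consider the final state. After $N$ is marked, `Center` receives only intervals that miss $N$. So the recorded intervals inside $N$ pairwise intersect, and no held interval is properly inside $N$. Lemma 4.3 therefore applies to every $N\in M$.

Write $ALG=A_{in}+A_{out}$, where $A_{in}$ counts the solution intervals inside marked intervals, and put $\Delta=\sum_{N\in M}d(N)$. We divide an optimal solution into three classes.

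*Class 1: intervals that contain an endpoint of a marked interval, or arrive inside an already marked interval.* Each contains an endpoint of an interval accepted by a copy of BK2K. Indeed, an interval rejected by BK2K meets a held interval without being inside it. The accepted intervals form $A_{in}$ traces. The trace starting at $N\in M$ has at most $k-d(N)$ intervals by Lemma 4.2, and every other trace has at most $k$. So this class has size at most $2kA_{in}-2\Delta$.

*Class 2: other intervals that meet a marked interval.* These lie inside a marked interval and arrived before its trigger. There are at most $|M|$ of them.

*Class 3: intervals that miss all marked intervals.* These were given to `Center`. Replacing each by a recorded interval inside it, we may assume that all are recorded. Each then contains a cut outside the marked intervals, or is a member of a window.

We count pins and members window by window. If $H(W)$ is in the solution outside the marked intervals, then $W$ owns at most $k-1$ cores by Lemma 4.2, and has at most two disjoint members. It accounts for at most $2k$ intervals. By Lemma 4.3, the windows whose held interval meets $N\in M$ account for at most $2d(N)+3$.

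It remains to count the walls outside the marked intervals. If there are any, they divide the line into parts, each containing a main window. The interval held there is either in the solution or meets a marked interval, which lies in the same part. So every part contains a solution interval, and there are at most $ALG-1$ such walls.

Adding up, and using $|M|\le ALG$,
$$OPT\le(2kA_{in}-2\Delta)+|M|+(2kA_{out}+2\Delta+3|M|)+(ALG-1)\le(2k+5)ALG-1.\qquad\square$$

## 5 Lower Bounds

### 5.1 Rounds

Let $u_i=1000^{1-i}$. For $1\le i\le k$, an interval of *level* $i$ has length $10u_i$. When working at level $i$, we measure positions in units of $u_i$ from a local origin, and write $\langle x\rangle=[x,x+10)$. Predictions are $0$ unless stated otherwise. We assume that the algorithm accepts the first interval, since otherwise its robustness is unbounded.

The adversary keeps a *bank* of disjoint presented intervals. It also keeps a *site* for each held interval. A site has a level $i$ and a *zone*: a subinterval of the held interval that has length $3u_i$ and misses the bank. The *surplus* is
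$$\sigma=|\text{bank}|-2\sum_{\text{sites}}\text{level}.$$

**Double step.** Suppose the algorithm holds $\langle0\rangle$, and $[-4,23)$ meets neither the bank nor another held interval. Present $\langle9\rangle$.

- If it is rejected, present $\langle-4\rangle$. If that is accepted, present $\langle-1\rangle$.
- If it is accepted, play the mirror image: present $\langle13\rangle$, and if that is accepted, present $\langle10\rangle$.

Each interval meets the one held when it arrives, so exactly one is held at the end. We bank two intervals and choose a zone as follows.

| Held | Banked | Zone |
|---|---|---|
| $\langle-4\rangle$ | $\langle-1\rangle,\langle9\rangle$ | $[-4,-1)$ |
| $\langle0\rangle$ or $\langle-1\rangle$ | $\langle-4\rangle,\langle9\rangle$ | $[6,9)$ |
| $\langle9\rangle$ or $\langle10\rangle$ | $\langle0\rangle,\langle13\rangle$ | $[10,13)$ |
| $\langle13\rangle$ | $\langle0\rangle,\langle10\rangle$ | $[20,23)$ |

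**Round.** A round of level $i$ takes a site from level $i-1$ to level $i$. Its origin is the center of the old zone. A round of level $1$ creates a site on the empty line. First present $\langle0\rangle$.

- *If $\langle0\rangle$ is accepted,* present $\langle9\rangle$. Let $X$ be the held one of the two and $Y$ the other. Bank $Y$, and present its mirror image $Y'$ about the center of $X$.
  - If $Y'$ is rejected, bank it and take the middle three units of $X$ as the zone. We call the round **regular**. We write $X_i$ for $X$, and $L_i,R_i$ for its left and right banked neighbors.
  - If $Y'$ is accepted, make a double step from $Y'$, oriented away from $Y$. There is room, since $Y$ and $Y'$ are $8$ units apart.
- *If $\langle0\rangle$ is rejected,* bank it and try $\langle50\rangle$ and then $\langle100\rangle$, banking each one that is rejected. As soon as one is accepted, make a double step from it. If both are rejected, take the zone $[150,153)$.

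A regular round banks two intervals and leaves $\sigma$ unchanged. Every other round banks at least three and increases $\sigma$. A round stays within $200u_i=0.2\,u_{i-1}$ of the center of the old zone. Until a strike (Section 5.2) is made at a site, each of its zones is created with no endpoint in its interior.

Playing rounds at every site up to level $k$ gives the following.

**Lemma 5.1.** *From a position with $n$ sites and surplus $\sigma$, the adversary can force $ALG=n$ and $OPT\ge2kn+\sigma$.*

**Theorem 5.2.** *Let $k\ge1$. If a deterministic algorithm has robustness less than $2k+1$ on instances with at most $k$ lengths, then its consistency on these instances is at least $2k$.*

*Proof.* Play rounds of levels $1,\dots,k$ at a single site, with two changes. The interval $Y'$ is predicted $1$, and if it is rejected we also present a copy of $Y$ predicted $1$. If this copy is accepted, we keep $Y'$ in the bank, remove $Y$, and make a double step from the copy, away from $Y'$. This again banks three intervals.

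By Lemma 5.1, no round can bank three intervals. So all $2k$ of the 1-intervals are rejected, and $ALG=1$. They are disjoint, and robustness gives $OPT\le2k$. Hence the predictions are accurate and the ratio is $2k$. $\square$

### 5.2 Forcing a restart

From now on $k\ge10$ and the algorithm is $1$-consistent. Until Lemma 5.1 is applied, we use only levels up to $9$, and all endpoints are multiples of $10u_{10}$.

**Lemma 5.3.** *Suppose the 1-intervals presented so far are at positive distance from each other, and none contains two disjoint presented intervals. Then the algorithm holds an interval inside each of them.*

*Proof.* Consider the following continuation. Divide the line at all endpoints. In each bounded piece outside the 1-intervals, present a new 1-interval of level $10$.

Every interval now contains a new 1-interval or lies inside an old one. This maps any disjoint family injectively to the 1-intervals, so the predictions are accurate. By $1$-consistency, the map is onto for the algorithm's final solution. That solution therefore has an interval inside each old 1-interval, and it must have been held before the continuation. $\square$

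Consider a site of level $j\le8$ whose last $t\in\{1,2\}$ rounds were regular, where $j>t$. A **strike** is a 1-interval $O$ whose left endpoint is

- the midpoint of $X_j$, if $t=1$, or
- an interior point of $X_j\cap R_j$, if $t=2$.

Its length is $10u_{j-t}$, except in one case below, where it is between $6u_{j-t}$ and $7u_{j-t}$. A leftward strike is the mirror image.

We call the strike *clear* if two conditions hold. First, apart from intervals of these $t$ rounds, it contains no presented interval and is at distance at least $u_8$ from every banked interval. Second, it is at distance at least $u_8$ from the intervals held at other sites.

**Lemma 5.4.** *A clear strike is accepted, and lets the adversary increase $\sigma$ by $t+3$.*

*Proof.* The only earlier interval inside $O$ is $R_{j-t+1}$, which is not held. By Lemma 5.3 the algorithm accepts $O$, displacing $X_j$. Next present two intervals of level $9$ centered at the endpoints of $O$. By the same lemma both are rejected.

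If $t=2$, remove $R_j$ from the bank. Then bank the two new intervals. The site now holds $O$. Give it level $j-t$, and the middle $3u_{j-t}$ of $O$ as its zone. This zone misses the bank, since $R_{j-t+1}$ lies within $0.4\,u_{j-t}$ of $s(O)$. The surplus grows by $2-(t-1)+2t=t+3$. $\square$

After a strike, nothing else is presented inside it until Lemma 5.1 is applied. So Lemma 5.3 remains available for strikes at other sites.

**Lemma 5.5.** *Consider a site created by a double step of level $1$ and brought to level $3$ by two rounds. The adversary can increase $\sigma$ by $4$, working inside its level-$1$ zone.*

*Proof.* Play further rounds, and let $e$ count those that are not regular. Stop as soon as one of the following holds:

- $e=4$;
- $e\ge1$ and the last round is regular;
- the last two of the new rounds are regular.

This takes at most five rounds, so the level $j$ is at most $8$. In the first case we are done. In the other two cases strike with $t=1$ and $t=2$ respectively, and note that $j-t\ge3$.

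The strike lies well inside the site's zone of level $j-t-1$. It starts within $0.2\,u_{j-t}$ of the center of the zone of level $j-t$. So every earlier interval inside it comes from the last $t$ rounds.

Remove from the bank the first interval of level $j-t$ to the right of the latter zone, if the round of that level banked one there. It ends at least $u_{j-t}$ beyond the strike, so the strike is now clear. By Lemma 5.4, the total increase is at least $e-1+t+3\ge4$. $\square$

### 5.3 A chain of sites

One site forces a ratio of $2k+4$. To do better, we use the threat of a strike at one site to gain an extra interval while building the next.

**Theorem 5.6.** *Let $k\ge10$.*

*(a) A deterministic algorithm that is $1$-consistent on instances with lengths in $\{10u_1,\dots,10u_k\}$ has robustness at least $2k+\frac92$ on them.*

*(b) A deterministic algorithm that is $1$-consistent on instances of depth at most $k$ has robustness at least $2k+5$ on them.*

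*Proof.* We say that the adversary *wins* if it reaches a surplus of at least five times the number of sites. By Lemma 5.1 the ratio is then at least $2k+5$.

**Armed sites.** Suppose a site was created by a level-$1$ double step whose zone is not $[-4,-1)$, followed by two regular rounds. We *arm* it by removing from the bank the interval that its double step banked to the right of the zone, if there is one. This lowers $\sigma$ by at most $1$.

A strike with $t=2$ at an armed site has length $10$. Its right endpoint can be chosen in an open range of length $u_3$. Let $q$ be the midpoint of this range. In the site's level-$1$ coordinates, $q$ is within $0.2$ of $17.5$, $21.5$ or $31.5$, according to the row of the table. In each case, all intervals of the site end before $q+2$. If the strike is clear, it increases $\sigma$ by $5$.

We build $n$ armed sites from left to right, postponing all strikes, and maintain this invariant:

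> The surplus is at least $-1$. Each site except the last has a fixed strike, the last has a full range of strikes, and all these strikes are clear and far apart.

Striking at all $n$ sites would give $\sigma\ge5n-1$.

**The first site.** Present $\langle0\rangle$ at level $1$ and make a double step, so that $\sigma=0$. Reflecting the line if necessary, assume that the zone is not $[-4,-1)$. Play two rounds. If either is not regular, then $\sigma\ge1$ and Lemma 5.5 wins. Otherwise arm the site.

**Adding a site.** Let $q$ belong to the last of the $n$ sites, and put $u=u_4$. Present
$$J=[q,\,q+10u),\qquad J'=[q+8u,\,q+8u+10),\qquad X=J'+9$$
in this order, stopping at the first rejection. The interval $J$ meets no held interval, $J'$ meets $J$, and $X$ meets $J'$ but not $J$.

If one of the three is rejected, bank it and end the last site's strike as follows.

| Rejected | Also held | Strike ends at |
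|---|---|---|
| $J$ | nothing | $q-u$ |
| $J'$ | $J$ | $q+u$ |
| $X$ | $J'$ | $q+9u$ |

In each case the strike does not contain $J$, stays at distance at least $u$ from the rejected interval, and displaces the additional held interval. Striking at all sites gives $\sigma\ge-1+1+5n$, a win.

So assume that $X$ is held. Bank $J$, and fix the last site's strike to end at $q-u$. Take level-$1$ coordinates with $X=\langle0\rangle$. Then $J'=\langle-9\rangle$, the interval $J$ lies near $-9$, and the intervals of the older sites end before $-7$. Make a double step from $X$, creating site $n+1$. We have banked three intervals and added a site of level $1$, so $\sigma\ge0$. Play two rounds at the new site.

*Proof of (a).* Stop at this point with $n=1$. Lemma 5.5 at the new site and the strike at the old one give $\sigma\ge9$. By Lemma 5.1, $ALG=2$ and $OPT\ge4k+9$. All intervals used so far have one of the $k$ prescribed lengths.

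*Proof of (b).* We continue, with three cases.

*Case 1: one of the two rounds is not regular.* Then $\sigma\ge1$. Lemma 5.5 and the $n$ strikes give $\sigma\ge5(n+1)$, a win.

*Case 2: both rounds are regular, and the level-$1$ zone is not $[-4,-1)$.* Arm the new site. Its strikes start to the right of $6$, far from $J$ and from all older sites. The invariant holds for $n+1$ sites.

*Case 3: both rounds are regular, and the level-$1$ zone is $[-4,-1)$.* Both level-$1$ intervals banked at the new site lie to the right of this zone. We make sites $n$ and $n+1$ strike toward each other.

Remove $J$ from the bank, so that $\sigma\ge-1$. Put $w=q+4u$ and $v=u_5$, and present
$$Q=[w,\,w+10v),\qquad Q'=[w+9v,\,w+19v).$$
They intersect, so the algorithm holds at most one of them. Let $O$ be the strike at site $n$, with its right endpoint chosen anew. Let $O'$ be a leftward strike with $t=2$ at site $n+1$.

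- If $Q$ is held, bank $Q'$, let $O$ end at $w+v$, and let $O'$ start at $w+20v$.
- Otherwise bank $Q$, let $O$ end at $w-v$, and let $O'$ start at $w+18v$.

Neither strike contains $J$, $Q$ or $Q'$. Both are at distance at least $v$ from the newly banked interval and from each other. The strike $O'$ runs from near $-9$ to within $0.2$ of $-2.5$, so its length is between $6$ and $7$, and it stays away from the banked interval $\langle-1\rangle$. Both strikes are therefore clear, and they displace whichever of $Q,Q'$ is held. Striking at all sites gives $\sigma\ge-1+1+5(n+1)$, a win.

It remains to check the depth. Only $O'$ has a length outside the prescribed set. The level-$1$ intervals that contain its right end are $J'$ and $\langle-4\rangle$, and both start after $O'$ does. So $O'$ lies in no level-$1$ interval, and it is too short to contain one. Counting $O'$ as level $1$, every chain has at most one interval of each level. Hence the depth is at most $k$, also in the continuations used in Lemma 5.3.

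For any $m$, the adversary either wins or reaches $m$ armed sites, where striking gives $\sigma\ge5m-1$. The robustness is therefore at least $2k+5-\frac1m$ for every $m$. $\square$

**Corollary 5.7.** *Let $k\ge10$. On instances of depth at most $k$, `Revoke-Centered` has optimal robustness among deterministic $1$-consistent algorithms. On instances with at most $k$ lengths, $5$ is the least integer $c$ for which a deterministic $1$-consistent algorithm can be $(2k+c)$-robust.*

For $k$ distinct lengths, a gap of $\frac12$ remains. Our proof of the bound $2k+5$ uses at most one interval outside the $k$ prescribed lengths, namely $O'$, and we do not know whether it can be avoided. The exact robustness for $k<10$ is also open, as is the best consistency at robustness between $2k+1$ and $2k+\frac92$.

## References

[1] A. Antoniadis, A. Shahheidar, G. Shahkarami, A. Soltani. A switching framework for online interval scheduling with predictions. AAAI 2026. arXiv:2511.16194.

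[2] A. Borodin, C. Karavasilis. Any-order online interval selection. WAOA 2023. arXiv:2303.06127.

[3] J. Boyar, L. M. Favrholdt, S. Kamali, K. S. Larsen. Online interval scheduling with predictions. *Journal of Computer and System Sciences* 160, 2026. arXiv:2302.13701.

[4] S. Cabello, P. Pérez-Lantero. Interval selection in the streaming model. arXiv:1501.02285, 2015.

[5] Y. Emek, M. M. Halldórsson, A. Rosén. Space-constrained interval selection. *ACM Transactions on Algorithms*, 2016. arXiv:1202.4326.

[6] J. A. Garay, I. S. Gopal, S. Kutten, Y. Mansour, M. Yung. Efficient on-line call control algorithms. *Journal of Algorithms* 23(1), 1997.

[7] Z. Han. Online interval selection with binary predictions: optimal consistency and a continuous robustness tradeoff. arXiv:2610.37361, 2026.

[8] C. Karavasilis. Interval selection with binary predictions. arXiv:2502.10314, 2025.

[9] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *Journal of the ACM* 68(4), 2021.

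[10] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. NeurIPS 2018.
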